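\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nesp}{N_{\rm ESP}}
\newcommand{\Nlin}{N_{\rm lin}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1\ \ }}
\newcommand{\qed}{\quad$\blacksquare$\medskip}

\begin{document}

\title{\textbf{The Hankel spectrum determines the size of\\ nonlinear reservoirs for linear filters}}
\author{Claude}
\date{Autonomous unpublished manuscript}
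\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many state variables a nonlinear reservoir system needs in order to approximate a given linear filter uniformly over all bounded inputs and all times. For every filter, the answer at accuracy $\epsilon$ is the smallest value of $\log\det(I+\Gamma^2/\epsilon^2)$ among the Hankel operators $\Gamma$ of the linear filters within distance $\epsilon$ of it. The lower bound holds for all continuous state-space systems, and the upper bound is attained by systems with the echo state property. This dimension can be exponentially smaller than that of the best linear reservoir. The same gap occurs for the number of neurons: the Rudin--Shapiro filter of length $T$ is approximated to any fixed accuracy by a hyperbolic tangent echo state network with $O(\log^6T)$ neurons, while a linear reservoir needs at least $\sqrt T/50$ states, whatever its readout.
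\end{abstract}

\section{Introduction}

A {\bfi reservoir system} transforms an input signal $z$ into an output signal $y$ through the equations
\begin{equation}\label{rc}
\mathbf{x}_t=F(\mathbf{x}_{t-1},z_t),\qquad y_t=\rho(\mathbf{x}_t),\qquad \mathbf{x}_t\in\R^N,\quad t\in\Z.
\end{equation}
Boyd and Chua \cite{BC} showed that linear reservoir maps $F$ with polynomial readouts $\rho$ approximate every fading memory filter uniformly on bounded inputs. Grigoryeva and Ortega \cite{GO} proved the same for {\bfi echo state networks (ESNs)}, which have a nonlinear reservoir and a linear readout:
\begin{equation}\label{esn}
\mathbf{x}_t=\sigma(A\mathbf{x}_{t-1}+\mathbf{v}z_t+\boldsymbol{\zeta}),\qquad y_t=W\mathbf{x}_t.
\end{equation}
Their approximants may have several solutions for one input. Gonon and Ortega \cite{GoO} later showed that uniqueness, the {\bfi echo state property (ESP)}, can also be imposed.

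All these families are universal, so universality does not tell them apart. Three quantitative questions remain. How large must $N$ be for a given filter? Does a nonlinear reservoir need fewer states than a linear one? How much does the echo state property cost?

These questions already arise for linear targets, that is, convolutions with a kernel $h$. Exact realization is governed by the rank of the Hankel operator $\Gamma_h$; see \cite{GO2,DOPR} for the reservoir setting and \cite{AY} for streaming algorithms. Approximation by linear systems in norms based on signal energy is governed by the singular values of $\Gamma_h$, by the work of Adamyan, Arov, and Krein \cite{AAK} and of Glover \cite{Gl}. The cost of long memory for linear recurrences is studied in \cite{LHEL,So}. For nonlinear reservoirs, the available results suggest that little is gained on linear tasks. Nonlinearity does not increase memory capacity \cite{Ja,Da}, and it does not remove the so-called curse of memory when the approximation must be stable under perturbations of the weights \cite{WLL}.

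The main contribution of this paper is an answer to the three questions for every linear filter, in the uniform norm used in \cite{BC,GO}. {\it Up to logarithmic factors in the dimension and in the accuracy, the least dimension of a continuous reservoir system that approximates $h$ within $\epsilon$ is}
\begin{equation}\label{info}
\mathcal{I}(h,\epsilon):=\inf_{\|f\|_1\le\epsilon}\ \log\det\big(I+\epsilon^{-2}\,\Gamma_{h-f}^2\big),
\end{equation}
{\it and this dimension is attained with the echo state property.} A Hankel singular value $s<\epsilon$ therefore costs only the fraction $s^2/\epsilon^2$ of a state variable. In particular, every kernel of length $T$ with entries bounded by $1/T$ can be approximated with a number of states polylogarithmic in $T$. Linear reservoirs cannot do this, even with nonlinear readouts. For the Rudin--Shapiro kernel we obtain this exponential gain with an ordinary $\tanh$ network, counting every neuron.

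Several ingredients of the proofs are borrowed. That nonlinear encoders can compress a static vector far better than linear ones goes back to Kashin \cite{Ka}; see also \cite{CP}. The upper bound adapts Maurey's empirical method \cite{Pi}, precision sampling \cite{AKO}, the counters of Misra and Gries \cite{MG}, and the merge-and-reduce scheme \cite{BS}. That scheme needs a running clock, which a system with the ESP cannot contain, since its response to a constant input is constant. Most of our construction is devoted to working without one. The lower bound uses Borsuk's theorem as in \cite{DHM}. Its new step extracts a hard family of inputs from the optimality conditions of a periodic version of \eqref{info}.

The rest of the paper has four sections, followed by appendices with the proofs of the auxiliary results:
\begin{itemize}
\item Section \ref{s2} fixes the notation and states the characterization.
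\item Section \ref{s3} constructs the approximating systems with the echo state property.
\item Section \ref{s4} shows that no continuous reservoir system does substantially better.
\item Section \ref{s5} treats echo state networks. It identifies the rank that their reservoir matrices need and proves the exponential separation in the number of neurons.
\end{itemize}

\section{Linear filters and their state dimension}\label{s2}

\subsection{Notation}

The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line. Several auxiliary statements contain a parameter $L$, which is assumed to exceed a suitable absolute constant. For a finite set $\Omega$, we give $\CC^\Omega$ the real inner product $\langle a,u\rangle={\rm Re}\sum_\omega a(\omega)\overline{u(\omega)}$ and denote its closed unit ball by $\mathbb{B}_\Omega$. We use repeatedly that a sum $X$ of independent $[0,1]$-valued random variables satisfies
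\begin{equation}\label{chernoff}
\mathbb{P}(X\ge x)\le e^{2\mathbb{E}X-x},\qquad \mathbb{P}(X\le \mathbb{E}X/2)\le e^{-\mathbb{E}X/8}.
\end{equation}

\subsection{Filters and systems}

\paragraph{Filters.} A {\bfi kernel} is a real summable sequence $h=(h_k)_{k\ge0}$. It has {\bfi length} $T$ when $h_k=0$ for $k\ge T$. Its filter is $U_h(z)_t=\sum_kh_kz_{t-k}$, for $z\in[-1,1]^\Z$, and the uniform distance between $U_h$ and $U_{h'}$ is $\|h-h'\|_1$. The {\bfi Hankel operator} $\Gamma_h=(h_{s+k})_{s,k\ge0}$ is compact and self-adjoint on $\ell^2$. Its singular values satisfy $\|h\|_1\ge s_1(h)\ge s_2(h)\ge\cdots$, and we write
\[
\|h\|_{\rm HS}^2:=\sum_is_i(h)^2=\sum_k(k+1)h_k^2 .
\]
The logarithm of the determinant in \eqref{info} means $\sum_i\log(1+s_i(h-f)^2/\epsilon^2)$. A kernel $r$ has {\bfi degree} at most $n$ when $r_k=WA^k\mathbf{v}$ for a real $n\times n$ matrix $A$ with spectral radius less than one.

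\paragraph{Reservoir systems.} A system of {\bfi dimension} $N\ge1$ consists of a nonempty compact set $D\subset\R^N$ and continuous maps $F:D\times[-1,1]\to D$ and $\rho:D\to\R$. By compactness, \eqref{rc} has a solution in $D^\Z$ for each input. Following \cite[Theorem 4.1]{GO}, we say that the system {\bfi $\epsilon$-approximates} $h$ when
\[
|\rho(\mathbf{x}_t)-U_h(z)_t|\le\epsilon
\]
for all inputs, all their solutions, and all times. We call it an {\bfi ESP system} when $D$ is convex and each input has exactly one solution. The same terms apply when $[-1,1]$ is replaced by another compact input set.

Parallel connections of ESP systems are ESP systems. So are series connections, in which the input of each component is a continuous function of the external input and of the present and previous states of the earlier components. Indeed, their solutions are determined one component at a time.

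\begin{definition}
We denote by $N(h,\epsilon)$ the least dimension of a system that $\epsilon$-approximates $h$, and by $\Nesp(h,\epsilon)$ the least dimension of such an ESP system. We define $\Nlin(h,\epsilon)$ in the same way for the bounded solutions of linear reservoirs $\mathbf{x}_t=A\mathbf{x}_{t-1}+\mathbf{v}z_t$ with spectral radius less than one, allowing any function as readout.
\end{definition}

\subsection{The characterization of the state dimension}

\begin{theorem}\label{main}
Let $h$ be a kernel of length $T$ with $\|h\|_1\le1$, let $0<\epsilon\le1/2$, and set $L=\log(8T/\epsilon)$. Then:
\begin{description}
\item[(i)] {\bf Upper bound:} $\Nesp(h,4\epsilon)\le L^C\,(1+\mathcal{I}(h,\epsilon))$.
\item[(ii)] {\bf Lower bound:} $\mathcal{I}(h,L^C\epsilon)\le L^C\,N(h,\epsilon)$.
\end{description}
In particular, $\Nesp(h,L^C\epsilon)\le L^CN(h,\epsilon)$, so the echo state property costs only logarithmic factors.
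\end{theorem}

The last claim follows by applying (i) at the accuracy $L^C\epsilon$ of (ii), and is trivial if that accuracy exceeds $1/2$. A general kernel reduces to one of finite length by discarding a tail of $\ell^1$ norm $\epsilon$.

For example, the pure delay by $T-1$ steps has $T$ singular values equal to one. They stay above $1-\epsilon$ after perturbation, so $\mathcal{I}\ge T\log2$. In the other direction, we always have $\mathcal{I}(h,\epsilon)\le\|h\|_{\rm HS}^2/\epsilon^2$. If $|h_k|\le w_k$ for a non-increasing sequence with $\sum_kw_k\le1$, then $(k+1)w_k\le1$ and hence $\|h\|_{\rm HS}\le1$. Thus $L^C/\epsilon^2$ states suffice, however slowly $w$ decays.

The proofs use an equivalent description of $\mathcal{I}$. An {\bfi $(n,\epsilon)$-splitting} of $h$ is a decomposition
\[
h=r+f+g,\qquad \deg r\le n,\qquad \|f\|_1\le\epsilon,\qquad \|g\|_{\rm HS}^2\le n\epsilon^2 .
\]

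\begin{lemma}\label{split}
Let $\|h\|_1\le1$, $\epsilon>0$, and let $n\ge1$ be an integer.
\begin{description}
\item[(i)] If $\mathcal{I}(h,\epsilon)<n$, then $h$ has an $(8n,\epsilon)$-splitting.
\item[(ii)] If $h$ has an $(n,\epsilon)$-splitting, then $\mathcal{I}(h,\epsilon)\le n+2n\log(2+1/\epsilon)$.
\item[(iii)] $\Nlin(h,\epsilon)\le n$ if and only if $h$ has an $(n,\epsilon)$-splitting with $g=0$.
\end{description}
\end{lemma}

Up to logarithmic factors, the term $g$ therefore accounts for the whole advantage of nonlinear reservoirs.

\section{External approximation with the echo state property}\label{s3}

We first build a small system that tracks a rotating average of high-dimensional vectors. We then connect logarithmically many of these systems, one for each time scale.

\subsection{Tracking rotating averages}

A {\bfi test family} is a pair $(\Lambda,\U)$ formed by a diagonal unitary matrix $\Lambda$ on $\CC^\Omega$ and a nonempty finite set $\U\subset\mathbb{B}_\Omega$ with $\Lambda\U=\U$. The next lemma replaces vectors by codes of small $\ell^1$ norm, in a way that respects the rotation of the tests.

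\begin{lemma}\label{code}
Let $(\Lambda,\U)$ be a test family, let $0<\delta<1$, and suppose that $|\Omega|,|\U|,1/\delta\le e^L$. There exist a set $\Omega'$ with $|\Omega'|=\lceil L^4/\delta^2\rceil|\Omega|$, a diagonal unitary $\Lambda'$ on $\CC^{\Omega'}$, vectors $b_u\in\mathbb{B}_{\Omega'}$ with $b_{\Lambda u}=\Lambda'b_u$, and a continuous map $c:\mathbb{B}_\Omega\to\CC^{\Omega'}$ such that
\[
\|c(a)\|_1\le L^3/\delta,\qquad |\langle a,u\rangle-\langle c(a),b_u\rangle|\le\delta,\qquad\text{for all } a\in\mathbb{B}_\Omega,\ u\in\U.
\]
\end{lemma}

\begin{proposition}\label{track}
In the conditions of Lemma \ref{code}, let $0\le\lambda\le1-e^{-L}$. There is an ESP system with inputs $a_t\in\mathbb{B}_\Omega$, dimension at most $L^C/\delta^2$, and continuous readouts $\rho_u$, $u\in\U$, such that
\[
|\rho_u(\mathbf{x}_t)-\langle\bar a_t,u\rangle|\le3\delta,\qquad\text{where}\quad \bar a_t:=(1-\lambda)\sum_{j\ge0}\lambda^j\Lambda^ja_{t-j}.
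\]
\end{proposition}

\pf{Proof.} We construct one stage, which stores a sparse part of the average and passes on a remainder of half the size. We then iterate it.

\smallskip\noindent{\it The stage.} Apply Lemma \ref{code} and set
\[
c_t=c(a_t),\qquad R=L^3/\delta,\qquad \tau=\frac1{12LR},\qquad m=\lceil2LR/\tau\rceil .
\]
Let $S_\theta$ be the soft threshold, which lowers the modulus of each coordinate by $\theta$, stopping at zero. It is $1$-Lipschitz. Let $X$ be the set of vectors in the polydisc $\{\|x\|_\infty\le R\}\subset\CC^{\Omega'}$ with at most $m$ nonzero coordinates. Let $\Pi$ be the soft threshold at the $(m+1)$-th largest modulus of its argument, or the identity if $|\Omega'|\le m$. It is a continuous retraction of the polydisc onto $X$ that increases no modulus.

A Vandermonde matrix $E:\CC^{\Omega'}\to\CC^{2m}$ with distinct nodes is injective on $X$. Extending its inverse by Tietze's theorem, with values in the polydisc, and composing with $\Pi$, we obtain a continuous $Q:\CC^{2m}\to X$ with $QE={\rm id}$ on $X$. The state space of the stage is a closed ball that contains $E(X)$, and its equation is
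\[
\xi_t=E\,\Pi\,\tilde x_t,\qquad \tilde x_t:=S_{(1-\lambda)\tau}\big(\lambda\Lambda'Q\xi_{t-1}+(1-\lambda)c_t\big).
\]

\smallskip\noindent{\it Sparsity and the ESP.} Take any solution and put $x_t=Q\xi_t=\Pi\tilde x_t$. Whenever $\tilde x_t(i)\ne0$,
\[
|\tilde x_t(i)|\le\lambda|\tilde x_{t-1}(i)|+(1-\lambda)(|c_t(i)|-\tau).
\]
Iterate this along the maximal run of times $t,t-1,\dots$ at which the coordinate is nonzero, and let $n\le\infty$ be the length of the run. With $\gamma_n=\sum_{j<n}\lambda^j$, we obtain $\sum_{j<n}\lambda^j|c_{t-j}(i)|>\tau\gamma_n$, and therefore
\[
\sum_{j\ge0}\frac{\lambda^j}{\gamma_{j+1}}|c_{t-j}(i)|>\tau .
\]
Since $\sum_j\lambda^j/\gamma_{j+1}\le1+\log\gamma_\infty\le2L$, summing over $i$ shows that $\tilde x_t$ has at most $2LR/\tau\le m$ nonzero coordinates. Hence $x_t=\tilde x_t$, and every solution satisfies
\begin{equation}\label{shrink}
x_t=S_{(1-\lambda)\tau}\big(\lambda\Lambda'x_{t-1}+(1-\lambda)c_t\big).
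\end{equation}
This recursion is a contraction, so the stage has the ESP. Its real dimension is $4m\le CL^8/\delta^2$.

\smallskip\noindent{\it The remainder.} Write \eqref{shrink} as $x_t=\lambda\Lambda'x_{t-1}+(1-\lambda)(c_t-d_t)$. The vector $d_t$ is a continuous function of $(\xi_{t-1},a_t)$. We have $|d_t(i)|\le\tau$, and also $|d_t(i)|\le|c_t(i)|$ when $x_{t-1}(i)=0$. Thus
\[
\|d_t\|_2^2\le\tau^2\cdot2LR/\tau+\tau R\le1/4 .
\]
Using $\Lambda'$ to form the averages, we get $\bar c_t=x_t+\bar d_t$. Lemma \ref{code}, applied to the tests $\Lambda^{-j}u$, gives $|\langle\bar a_t,u\rangle-\langle\bar c_t,b_u\rangle|\le\delta$. Consequently
\begin{equation}\label{half}
\Big|\langle\bar a_t,u\rangle-\langle x_t,b_u\rangle-\tfrac12\langle2\bar d_t,b_u\rangle\Big|\le\delta .
\end{equation}

\smallskip\noindent{\it Iteration.} Computing $\langle2\bar d_t,b_u\rangle$ is a problem of the original type, with test family $(\Lambda',\{b_u\})$ and inputs $2d_t\in\mathbb{B}_{\Omega'}$. We pass it to a second stage, after a radial projection onto $\mathbb{B}_{\Omega'}$ that has no effect on solutions. We continue for $J=\lceil\log_2(1/\delta)\rceil\le2L$ stages.

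The index sets grow, so we build all stages with the parameter $7L^2$ in place of $L$. Each stage then increases $\log|\Omega|$ by at most $3L$, and the hypotheses remain valid because $L+3LJ\le7L^2$. The readout adds the terms $\langle x_t,b_u\rangle$ of the successive stages with weights $1,\frac12,\frac14,\dots$. By \eqref{half}, its error is at most $2\delta+2^{-J}\le3\delta$.\qed

\subsection{A cascade of time scales}

\begin{proposition}\label{cascade}
If $h\ne0$ has length $T$ and $0<\delta\le1/2$, then
\[
\Nesp\big(h,\ \delta\sqrt T\,\|h\|_2\big)\le\delta^{-2}\log^C(8T/\delta).
\]
\end{proposition}

\pf{Proof.} It suffices to treat $T=2^p$, $p\ge1$, and to obtain the error $Cp\,\delta\sqrt T\|h\|_2$, since we can then rescale $\delta$.

\smallskip\noindent{\it The exact cascade.} Let $\lambda_\ell=1-2^{-\ell}$, with $0^0=1$, and $g_k=\lambda_p^{-k}h_k$, so that $\|g\|_2\le4\|h\|_2$. For $\zeta\in[-1,1]^T$ define
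\[
(E_\ell\zeta)(s)=\sum_{k=0}^{T-1}\lambda_\ell^k\,g_{s+k}\,\zeta_k,\qquad \K_\ell=E_\ell\big([-1,1]^T\big).
\]
These sequences vanish for $s\ge T$, so $\K_\ell$ is a polytope in $\R^T$. Put $e_t^\ell=E_\ell(z_t,\dots,z_{t-T+1})$. Then $e_t^0=z_tg$ and $e_t^p(0)=U_h(z)_t$.

For $0\le\ell<p$, let $\beta=\lambda_\ell/\lambda_{\ell+1}$ and define
\[
\sum_{j\ge0}\psi_\ell(j)x^j:=\frac{1-\lambda_\ell x}{1-\lambda_{\ell+1}x}=\beta+\frac{1-\beta}{1-\lambda_{\ell+1}x},
\qquad (\A_\ell e)_t(s):=\sum_{j\ge0}\psi_\ell(j)\,e_{t-j}(s+j).
\]
The numbers $\psi_\ell(j)$ are nonnegative and satisfy $\sum_{j\le k}\psi_\ell(j)\lambda_\ell^{k-j}=\lambda_{\ell+1}^k$. Collecting the coefficient of $g_{s+k}$, we see that $\A_\ell e^\ell=e^{\ell+1}$. We also see that $\A_\ell$ maps {\it every} $\K_\ell$-valued signal to a $\K_{\ell+1}$-valued one. This second fact prevents errors from multiplying across scales.

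\smallskip\noindent{\it One scale.} Fix $\ell$, let $\mu=1-2^{-\ell-2}$, and for $0\le s<T$ set
\[
\nu(s)^2=\frac{2^\ell}T\|g\|_2^2+\sum_{k\ge0}\mu^{2k}g_{s+k}^2 .
\]
Then $\nu(0)\le2\|g\|_2$ and $\sum_s\nu(s)^2\le5\cdot2^\ell\|g\|_2^2$. We construct an ESP system that turns any input $e_t\in\K_\ell$ into an output $e'_t\in\K_{\ell+1}$, a continuous function of its state and of $e_t$, with
\begin{equation}\label{level}
|e'_t(s)-(\A_\ell e)_t(s)|\le C\delta\,2^{\ell/2}\nu(s).
\end{equation}

Triangulate $\K_\ell$, lift the vertices to the cube, and extend affinely. This gives a continuous map $\zeta:\K_\ell\to[-1,1]^T$ with $E_\ell\zeta(e)=e$. Let $P=T+\lceil2T\log(1/\delta)\rceil\ge2T$ and let $\Lambda$ be the cyclic right shift on $\CC^P$, which is diagonal in the Fourier basis. Define vectors in $\CC^P$ by
\[
a_t(k)=(\lambda_\ell/\mu)^k\,\zeta(e_t)_k\ \ \text{for }k<T,\qquad a_t(k)=0\ \ \text{for }k\ge T,\qquad u_s(k)=\mu^kg_{s+k}.
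\]
They satisfy $\|a_t\|_2^2\le2^{\ell+1}$ and $\|u_s\|_2\le\nu(s)$. For $j\le P-T$ the shift does not wrap around, and $\langle\Lambda^ja_t,u_s\rangle=\mu^je_t(s+j)$.

Put $\lambda=\lambda_{\ell+1}/\mu$. Then $1-\lambda\ge2^{-\ell-2}\ge1/(2T)$, so $\lambda^{P-T}\le\delta$ and $(1-\beta)/(1-\lambda)\le4$. It follows that
\[
\Big|(\A_\ell e)_t(s)-\beta e_t(s)-\frac{1-\beta}{1-\lambda}\langle\bar a_t,u_s\rangle\Big|\le4\delta\,2^{(\ell+1)/2}\nu(s).
\]
Apply Proposition \ref{track} to the inputs $2^{-(\ell+1)/2}a_t$ and the at most $PT$ tests $\Lambda^ju_s/\nu(s)$. We obtain a system of dimension at most $\delta^{-2}\log^C(8T/\delta)$ whose output satisfies \eqref{level}.

This output need not lie in $\K_{\ell+1}$. We replace it by the nearest point of $\K_{\ell+1}$ for the norm $(\sum_s|e(s)/\nu(s)|^{p+1})^{1/(p+1)}$. That norm is strictly convex, so the projection is continuous, and it is within a factor two of $\max_s|e(s)|/\nu(s)$. Since $(\A_\ell e)_t\in\K_{\ell+1}$, the projection at most triples the constant in \eqref{level}.

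\smallskip\noindent{\it All scales.} Store $z_t$ in one coordinate and connect the $p$ systems in series. This produces signals $\hat e^0=e^0,\hat e^1,\dots,\hat e^p$, and the readout is $\hat e^p_t(0)$. By linearity,
\[
\hat e^p-e^p=\sum_{\ell<p}\A_{p-1}\cdots\A_{\ell+1}\big(\hat e^{\ell+1}-\A_\ell\hat e^\ell\big).
\]
The weights of $\A_{p-1}\cdots\A_{\ell+1}$ are the coefficients of $(1-\lambda_{\ell+1}x)/(1-\lambda_px)$. The first equals one and the others lie in $[0,2^{-\ell}]$. By \eqref{level} and the Cauchy--Schwarz inequality, the $\ell$-th summand at $s=0$ has modulus at most
\[
C\delta\,2^{\ell/2}\Big(\nu(0)+2^{-\ell}\sum_{s<T}\nu(s)\Big)\le C\delta\sqrt T\|g\|_2 .
\]
Summing over $\ell$ concludes the proof.\qed

\pf{Proof of Theorem \ref{main} (i).} By Lemma \ref{split}, $h$ has an $(n,\epsilon)$-splitting with $n\le8(1+\mathcal{I}(h,\epsilon))$. If $n\ge T$ we use a delay line, so assume $n<T$.

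Multiply $h$ and the three terms of the splitting by $(1-\epsilon/T)^k$. This moves $h$ by at most $\epsilon$ in $\ell^1$ and preserves the bounds on $r$, $f$, and $g$. The new $g$ satisfies $|g_k|\le Te^{-k\epsilon/T}$, so its tail from $\lceil2(T/\epsilon)\log(T/\epsilon)\rceil$ onwards has $\ell^1$ norm at most $\epsilon$. Discard this tail and $f$, and realize $r$ by a linear ESP system on a ball of a norm in which its matrix is a contraction.

What is left of $g$ is a sum of $J\le CL$ pieces $g^{(i)}$, supported on $2^i\le k+1<2^{i+1}$. Each satisfies $2^{i+1}\|g^{(i)}\|_2^2\le2n\epsilon^2$. Proposition \ref{cascade}, with $\delta=1/(2J\sqrt n)$, approximates each nonzero piece within $\epsilon/J$ using $L^Cn$ states. The parallel connection of all these systems has error at most $4\epsilon$.\qed

\section{A lower bound for all continuous reservoirs}\label{s4}

For a real matrix $\Gamma$ with $m$ columns, define the {\bfi width}
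\[
w_N(\Gamma)=\inf_\Phi\ \sup\big\{\tfrac12\|\Gamma(\zeta-\zeta')\|_\infty\ :\ \Phi(\zeta)=\Phi(\zeta')\big\},
\]
where $\Phi$ runs over the continuous maps $[-1,1]^m\to\R^N$. Pairing two such maps shows that
\[
w_{N+N'}(\Gamma+\Gamma')\le w_N(\Gamma)+w_{N'}(\Gamma').
\]
The width is homogeneous and is bounded by the largest $\ell^1$ norm of a row. It does not increase when $\Gamma$ is multiplied on either side by a contraction for the supremum norm.

Suppose that a system of dimension $N$ $\epsilon$-approximates $h$. Fix a solution for the zero input up to time $-m$. Continue it with the inputs $z_{-k}=\zeta_k$, $0\le k<m$, followed by zeros, and let $\Phi(\zeta)$ be the state at time zero. This state determines the output at each time $s\ge0$, which is within $\epsilon$ of $\sum_kh_{s+k}\zeta_k$. Therefore
\begin{equation}\label{width}
w_N(\Gamma)\le\epsilon\qquad\text{for every finite submatrix $\Gamma$ of }\Gamma_h .
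\end{equation}
This is the only property of the system that we use. We combine it with the following consequence of Borsuk's theorem.

\begin{lemma}\label{borsuk}
There is an absolute constant $C_0$ with the following property. Let $N\ge1$, $m\ge C_0N$, and let $\mathcal{C}\subset\R^m$ be closed, convex, and symmetric, with standard Gaussian measure at least $1/2$. For every continuous $\Phi:\mathcal{C}\to\R^N$ there is $x\in\mathcal{C}$ with $\Phi(x)=\Phi(-x)$ and $\|x\|_2\ge\sqrt m/2$.
\end{lemma}

We first treat periodic kernels. For $u:\Z/P\Z\to\R$ we write $\hat u(\omega)=\sum_ku(k)e^{-2\pi i\omega k/P}$ and $\Gamma_u=(u(s+k))_{s,k\in\Z/P\Z}$.

\begin{proposition}\label{periodic}
Let $c:\Z/P\Z\to\R$ satisfy $\|c\|_1\le1$ and $w_N(\Gamma_c)\le\epsilon$, where $N\ge1$ and $P,1/\epsilon\le e^L$. There are $n\le CL^2N$, $\eta\le CL^3\epsilon$, and a real decomposition $c=r+f+g$ in which $\hat r$ has at most $3n$ nonzero values and
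\[
\|r\|_\infty\le1+\eta,\qquad\|f\|_1\le\eta,\qquad P\|g\|_2^2\le3n\eta^2 .
\]
\end{proposition}

\pf{Proof.} Let $n=\lceil384\,C_0L^2N\rceil$ and consider
\begin{equation}\label{var}
J(\eta)=\min_f\ \Big\{\frac{\|f\|_1}\eta+\frac1{2n}\sum_\omega\log\Big(1+\frac{|\hat c(\omega)-\hat f(\omega)|^2}{\eta^2}\Big)\Big\}.
\end{equation}
This function is continuous and tends to zero as $\eta\to\infty$. Take $\eta=\epsilon$ if $J(\epsilon)\le1$, and otherwise choose $\eta>\epsilon$ with $J(\eta)=1$.

Let $f$ be a minimizer and put $u=c-f$. Let $r$ be the part of $u$ carried by the frequencies where $|\hat u|>\eta$, and let $g=u-r$. We have $|\hat u|\le1+\eta$ and $\log(1+x)\ge\frac23\min(x,1)$, so $J(\eta)\le1$ gives all the stated bounds on $r$, $f$, and $g$. It remains to prove that $\eta\le CL^3\epsilon$ when $J(\eta)=1$.

\smallskip\noindent{\it One hard input.} Define the real function
\[
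y(k)=\frac\eta n\sum_\omega\frac{\hat u(\omega)e^{2\pi i\omega k/P}}{\eta^2+|\hat u(\omega)|^2},\qquad\text{and let}\quad
q_\omega=\frac{|\hat u(\omega)|^2}{\eta^2+|\hat u(\omega)|^2},\quad d=\sum_\omega q_\omega .
\]
The gradient with respect to $f$ of the second term in \eqref{var} is $-y/\eta$. Minimality therefore gives
\[
\|y\|_\infty\le1,\qquad\langle y,f\rangle=\|f\|_1 .
\]
Since $x/(1+x)\le\log(1+x)$, we have $\|f\|_1/\eta+d/(2n)\le1$. By Parseval's identity,
\[
\frac1P\|y\|_2^2=\frac1{n^2}\sum_\omega q_\omega(1-q_\omega)\le\frac2n .
\]
The response to $y$ is
\[
\Theta(t):=\sum_kc(k+t)y(k)=\sum_kf(k+t)y(k)+\frac\eta n\sum_\omega q_\omega e^{-2\pi i\omega t/P}.
\]
Each of the two terms has root mean square at most $\eta\sqrt{2/n}$, and $\Theta(0)=\|f\|_1+\eta d/n\le2\eta$.

For $0\le x\le(1+1/\epsilon)^2$ we have
\[
\log(1+x)\le\big(1+\log(1+x)\big)\frac x{1+x}\le3L\,\frac x{1+x}.
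\]
Hence $1=J(\eta)\le\|f\|_1/\eta+3Ld/(2n)\le2L\,\Theta(0)/\eta$. We have shown that
\begin{equation}\label{peak}
\frac\eta{2L}\le\Theta(0)\le2\eta,\qquad\frac1P\|\Theta\|_2^2\le\frac{8\eta^2}n .
\end{equation}

\smallskip\noindent{\it Many hard inputs.} Choose $t_1,\dots,t_n$ independently and uniformly in $\Z/P\Z$. Form the $P\times n$ matrix $Y=(y(k-t_j))$ and the $n\times n$ matrix $B=(\Theta(t_j-t_i))$, so that
\[
(\Gamma_cYx)(-t_i)=(Bx)_i .
\]
By \eqref{chernoff}, with probability more than $3/4$ every row of $Y$ has squared Euclidean norm at most $2L$. By \eqref{peak}, the Frobenius norm satisfies $\mathbb{E}\|B\|_F^2\le12n\eta^2$. We can thus fix the $t_j$ so that the row bounds hold and $\|B\|_F^2\le24n\eta^2$.

Let $V\subset\R^n$ be spanned by the right singular vectors of $B$ with singular value at least $\Theta(0)/2$, and let $m=\dim V$. The singular values add up to at least ${\rm tr}\,B=n\Theta(0)$. Those attached to $V$ therefore add up to at least $n\Theta(0)/2$, and the Cauchy--Schwarz inequality gives
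\[
m\ge\frac{(n\Theta(0)/2)^2}{24n\eta^2}\ge\frac n{384L^2}\ge C_0N .
\]
The set $\mathcal{C}=\{x\in V:\|Yx\|_\infty\le3L\}$ has Gaussian measure at least $1-2Pe^{-9L/4}\ge1/2$ in $V$.

Let $\Phi$ be a map for which the supremum in the definition of $w_N(\Gamma_c)$ is at most $2\epsilon$. Apply Lemma \ref{borsuk} to $x\mapsto\Phi(Yx/3L)$. The resulting point $x$ satisfies
\[
2\epsilon\ge\frac{\|\Gamma_cYx\|_\infty}{3L}\ge\frac{\|Bx\|_2}{3L\sqrt n}\ge\frac{\Theta(0)}{12L}\sqrt{\frac mn}\ge\frac\eta{480L^3},
\]
as required.\qed

\pf{Proof of Theorem \ref{main} (ii).} Let $N=N(h,\epsilon)$. We cut $h$ into dyadic pieces with smooth windows and apply Proposition \ref{periodic} to each piece.

Call a function Gevrey when its $j$-th derivative is bounded by $C^{j+1}(j!)^2$ for every $j$. Gevrey cutoff functions exist, and the class is stable under products and analytic changes of variable. The $\xi$-th Fourier coefficient of a periodic Gevrey function is $O(e^{-c_0\sqrt{|\xi|}})$.

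Fix a non-increasing Gevrey function $\vartheta$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Then $\chi(x)=\vartheta(x/2)-\vartheta(x)$ takes values in $[0,1]$ and is supported in $[1,4]$, and
\[
h_k=h_k\vartheta(k/2)+\sum_{K=2,4,8,\dots}h_k\chi(k/K).
\]
The first term has degree at most four, and at most $CL$ of the others are nonzero.

\smallskip\noindent{\it Passing to a periodic kernel.} Fix $K$, let $P=8K$, and put $c(k)=h_k\chi(k/K)$ for $0\le k<P$. Divide $\Gamma_c$ into $256$ square blocks of side $K/2$. Each block has entries
\[
c\big((o+s+k)\bmod P\big)=h_{o+s+k}\,\chi\big((o+s+k)/K\big),\qquad0\le s,k<K/2,
\]
for some $0\le o<P$. Indeed, both sides vanish when $o+s+k\ge P$.

On $[0,16]$, the function $\chi$ is within $\epsilon$ of a sum of $CL^2$ sinusoids whose amplitudes add up to at most $C$. Multiplying the entries of a matrix by a sinusoid in $s+k$ gives a sum of two matrices, each obtained from the original by diagonal contractions on both sides. The remainder has rows of $\ell^1$ norm at most $\epsilon$. By \eqref{width} and the properties of the width,
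\[
w_{N'}(\Gamma_c)\le C\epsilon\qquad\text{for some }N'\le CL^2N .
\]
Proposition \ref{periodic}, with a constant multiple of $L$ as its parameter, gives $c=r+f+g$ with $n\le CL^4N$ and $\eta\le CL^3\epsilon$.

\smallskip\noindent{\it Returning to the half-line.} Let $\tilde\chi$ be a Gevrey function with values in $[0,1]$, equal to one on $[1,4]$ and supported in $[1/2,7]$. For all $k\ge0$,
\[
h_k\chi(k/K)=\tilde\chi(k/K)\,(r+f+g)(k\bmod P).
\]
The term containing $f$ has $\ell^1$ norm at most $\eta$. The term containing $g$ is supported in $[0,P)$, so its norm $\|\cdot\|_{\rm HS}$ is at most $\sqrt{3n}\,\eta$.

For the term containing $r$, note that $v\mapsto\tilde\chi(-\log v)/v$, extended by zero, is Gevrey on $[-1,1]$. Truncating its Chebyshev series gives a real polynomial $Q$ of degree at most $CL^2$ with
\[
|\tilde\chi(x)-e^{-x}Q(e^{-x})|\le\frac{\epsilon\,e^{-x}}{2K(1+\eta)},\qquad x\ge0 .
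\]
That term is therefore within $\epsilon$, in $\ell^1$, of $e^{-k/K}Q(e^{-k/K})\,r(k\bmod P)$. This real sequence is a combination of at most $CL^2n$ decaying complex exponentials, so it has degree at most $CL^6N$.

Adding over $K$, we obtain an $(n',\epsilon')$-splitting of $h$ with $n'=\lceil CL^7N\rceil$ and $\epsilon'=CL^4\epsilon$. The claim follows from Lemma \ref{split} (ii), since $\mathcal{I}(h,\cdot)$ is non-increasing.\qed

\section{Echo state networks as efficient uniform approximants}\label{s5}

The networks built in \cite{GO} have a reservoir matrix that factors through the state space of the system they imitate. That construction turns Theorem \ref{main} into a characterization of the rank of $A$. As in \cite{GO}, a squashing function is a non-decreasing function with limits $\pm1$ at $\pm\infty$, and the states of a network may be restricted to an invariant set.

\begin{proposition}\label{rank}
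Let $\sigma$ be a continuous squashing function and let $0<\epsilon<\epsilon'$.
\begin{description}
\item[(i)] If a network \eqref{esn} $\epsilon$-approximates $h$ on a nonempty compact invariant set, then ${\rm rank}\,A\ge N(h,\epsilon)-1$.
\item[(ii)] There is a network \eqref{esn} with ${\rm rank}\,A\le\Nesp(h,\epsilon)$ that $\epsilon'$-approximates $h$ on a nonempty compact convex invariant set.
\end{description}
\end{proposition}

This statement does not bound the number of neurons. We now show that the exponential gain can persist when they are all counted. Define polynomials by $P_0=Q_0=1$ and
\[
P_{\ell+1}=\tfrac12\big(P_\ell+x^{2^\ell}Q_\ell\big),\qquad Q_{\ell+1}=\tfrac12\big(P_\ell-x^{2^\ell}Q_\ell\big).
\]
The coefficients of $P_p$ form the {\bfi Rudin--Shapiro kernel} of length $T=2^p$. Its entries are $\pm1/T$, so its filter has uniform norm one. The parallelogram law gives $|P_\ell|^2+|Q_\ell|^2=2^{1-\ell}$ on the unit circle.

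\begin{theorem}\label{rs}
Let $h$ be the Rudin--Shapiro kernel of length $T=2^p$, $p\ge1$, and let $0<\epsilon\le1/4$.
\begin{description}
\item[(i)] There is an echo state network with $\sigma=\tanh$ and $N\le Cp^6/\epsilon^4$ neurons that has the echo state property on all of $[-1,1]^N$ and $\epsilon$-approximates $h$.
\item[(ii)] $\Nlin(h,\epsilon)\ge\sqrt T/50$.
\end{description}
\end{theorem}

\pf{Proof of the theorem. (i)} We first build a network that also contains linear units, and replace those at the end. If $\epsilon<1/T$, a delay line of $T$ linear units will do, so assume $\epsilon\ge1/T$.

We start from the Golay correlator \cite{Bu}. Put $a^0=b^0=z$ and
\[
a^{\ell+1}=\tfrac12(a^\ell+d^\ell),\qquad b^{\ell+1}=\tfrac12(a^\ell-d^\ell).
\]
If $d^\ell$ is the signal $b^\ell$ delayed by $n=2^\ell$ steps, then $a^p=U_h(z)$. With $\delta=\epsilon/(8p)$, we use instead approximate delays that satisfy
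\begin{equation}\label{delay}
|d_t^\ell|\le|b_{t-n}^\ell|,\qquad|d_t^\ell-b_{t-n}^\ell|\le7\delta .
\end{equation}
Each level adds at most $7\delta/2$ to the uniform error, so $a^p$ is within $\epsilon/2$ of $U_h(z)$.

We construct these delays by induction, using exact ones for $n\le2$. By the first inequality in \eqref{delay}, the sum of $(a^{\ell+1})^2+(b^{\ell+1})^2$ over $m$ consecutive times is at most half the sum of $(a^\ell)^2+(b^\ell)^2$ over $m+2^\ell$ consecutive times. Hence, once the levels below $\ell$ have been constructed,
\begin{equation}\label{energy}
\sum_{t\in I}(b_t^\ell)^2\le4\qquad\text{for every interval $I$ of $n=2^\ell$ times.}
\end{equation}

\smallskip\noindent{\it A small approximate delay.} Let $\psi$ be an odd $2$-Lipschitz function with $\psi(x)=x$ on $[0,\delta]$ and $\delta\le\psi(x)\le\min(x,3\delta)$ for $x\ge\delta$. Then $\phi(x)=x-\psi(x)$ satisfies
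\[
|\phi(x)|\le(|x|-\delta)_+\le x^2/\delta,\qquad|\phi(x)-x|\le3\delta .
\]
By \eqref{energy}, the signal $s_t=\phi(b^\ell_{t-1})$ has $\ell^1$ norm at most $4/\delta$ on each interval of length $n$. We delay it with a few incoherent oscillators, in the spirit of \cite{NNW}.

Let $\theta=\delta^2/64$ and $J=\lceil\log(1/\theta)\rceil$. Hoeffding's inequality, applied to uniformly random frequencies, gives $\omega_1,\dots,\omega_M$ with $M\le Cp/\theta^2$ and
\[
\Big|\frac1M\sum_{j=1}^M\cos(\omega_jk)\Big|\le\theta\qquad\text{for }1\le|k|\le nJ .
\]
With $\lambda=1-1/n$ and $n'=n-3$, define
\[
\kappa_k=\frac{\lambda^{k-n'}}M\sum_{j=1}^M\cos\big(\omega_j(k-n')\big),\qquad v_t=\sum_{k\ge0}\kappa_ks_{t-1-k},\qquad d_t^\ell=\phi(v_{t-1}).
\]
The signal $v$ is a linear combination of $M$ pairs of linear units, each pair evolving by $\lambda$ times a rotation. We have $\kappa_{n'}=1$ and $\lambda^{k-n'}\le4e^{-k/n}$. Grouping the other lags in intervals of length $n$ gives
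\[
|v_{t-1}-\phi(b^\ell_{t-n})|\le\frac{16}\delta\Big(\theta\sum_{i\ge0}e^{-i}+\sum_{i\ge J}e^{-i}\Big)\le\delta .
\]
This bound and the properties of $\phi$ imply both inequalities in \eqref{delay}. Altogether we have used $O(p^6/\epsilon^4)$ linear units and at most $2p$ copies of $\psi$.

\smallskip\noindent{\it Replacing $\psi$.} For a large integer $r$ let
\[
S(x)=\frac1{2r}\sum_{|j|\le2r^2}\tanh(x-j/r),\qquad\tilde\psi(x)=\frac\delta r\,S(rx/\delta).
\]
The Fourier transform of $\frac12\cosh^{-2}$ is $(\pi\xi/2)/\sinh(\pi\xi/2)$. Poisson summation therefore gives $0<S'\le1+Ce^{-r}$ everywhere, and $S'\ge1-Ce^{-r}$ on $[-r,r]$. Also, $S$ is odd and $|S|\le3r$.

For $x\ge\delta$, choose $\psi(x)$ to be the median of $\delta$, $\tilde\psi(x)$, and $x$. This function has the properties required above, and $\|\psi-\tilde\psi\|_\infty\le Ce^{-r}$. Each level of the network is $CT$-Lipschitz for the supremum norm on bounded signals. Replacing $\psi$ by $\tilde\psi$ thus changes the output by at most $(CT)^{p+1}e^{-r}$. This is less than $\epsilon/4$ for some $r\le Cp^2$, at a cost of $O(p^5)$ hyperbolic tangent units.

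\smallskip\noindent{\it Replacing the linear units.} Replace the identity activation by $x\mapsto\gamma^{-1}\tanh(\gamma x)$, which is $1$-Lipschitz and differs from it by at most $\gamma^2|x|^3$. After rescaling the states, the network has the form \eqref{esn}.

Its units can be ordered in blocks so that each block depends only on the input, on earlier blocks and, for an oscillator pair, on itself through a $\lambda$-contraction. Induction on the blocks shows that the network has the ESP. It also shows that, as $\gamma\to0$, the output converges to that of the previous network, uniformly in the input and in time. A small enough $\gamma$ proves (i).

\pf{Proof of part (ii).} Let $N=\Nlin(h,\epsilon)$. By Lemma \ref{split} (iii) there is a kernel $r$ of degree at most $N$ with $\|h-r\|_1\le1/4$. Put $n=T/2$, $H=(Th_{s+k})$, and $R=(Tr_{s+k})$, with $0\le s,k<n$.

The matrix $H$ has entries $\pm1$ and operator norm at most $T\max_{|x|=1}|P_p(x)|\le\sqrt{2T}$. The matrix $R$ has rank at most $N$. The rows of $H-R$ have $\ell^1$ norm at most $n/2$, so those of $R$ have $\ell^1$ norm at most $2n$.

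Take an Auerbach basis of the row space of $R$ for the $\ell^1$ norm, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $w$ be the sum of the entrywise absolute values of its elements. Then $\sum_kw_k\le N$ and $|R_{sk}|\le2nw_k$. Obtain $R'$ by setting to zero the columns with $w_k>10N/n$, of which there are at most $n/10$. The entries of $R'$ are bounded by $20N$, so $\|R'\|_F^2\le40Nn^2$. Consequently
\[
\frac{9n^2}{10}-\frac{n^2}2\le\sum_{s,k}H_{sk}R'_{sk}\le\sqrt{2T}\,\sqrt N\,\|R'\|_F\le\sqrt{80T}\,Nn,
\]
and hence $N\ge\sqrt T/50$.\qed

\begin{remark}\normalfont
These results concern the worst case over bounded inputs, with weights designed for the target. They are therefore compatible with the capacity bounds for random inputs in \cite{Ja,Da}. They are also compatible with \cite{WLL}, since we do not require a fixed tolerance to perturbations of the weights. Theorem \ref{main} counts state variables and does not bound the cost of evaluating $F$, while Theorem \ref{rs} bounds both. We have not optimized the powers of the logarithms.
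\end{remark}

\section{Appendices}

\subsection{Proof of Lemma \ref{split}}

We use two classical theorems; see \cite[Chapters 1 and 4]{Pe}. By the Adamyan--Arov--Krein theorem, a bounded Hankel operator is at distance $s_{m+1}$, in operator norm, from some Hankel operator of rank at most $m$. By Kronecker's theorem, a real bounded Hankel operator has rank at most $m$ exactly when it equals $\Gamma_r$ for a kernel $r$ of degree at most $m$.

\medskip\noindent{\bf (i)} Choose $u=h-f$ with $\|f\|_1\le\epsilon$ and $\sum_i\log(1+s_i(u)^2/\epsilon^2)<n$. Then $s_{2n+1}(u)\le\epsilon$ and $\sum_{i>2n}s_i(u)^2\le2n\epsilon^2$. Taking the real part of an optimal Hankel approximant of rank $2n$, we obtain $r$ of degree at most $4n$ such that $g=u-r$ has $s_1(g)\le\epsilon$. Since $\Gamma_r$ has rank at most $4n$, we also have $s_{i+6n}(g)\le s_{i+2n}(u)$. Thus $\|g\|_{\rm HS}^2\le6n\epsilon^2+2n\epsilon^2$.

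\medskip\noindent{\bf (ii)} The first $n$ singular values of $\Gamma_{h-f}$ are at most $1+\epsilon$, and each contributes at most $2\log(2+1/\epsilon)$. Since $s_{i+n}(h-f)\le s_i(g)$, the others contribute at most $\|g\|_{\rm HS}^2/\epsilon^2\le n$.

\medskip\noindent{\bf (iii)} Sufficiency is clear. Conversely, the state of a linear reservoir at time zero is $X\zeta=\sum_kA^k\mathbf{v}\,\zeta_k$, where $\zeta_k=z_{-k}$. If $X\zeta=0$ and $\|\zeta\|_\infty\le1$, the inputs $\zeta$ and $-\zeta$ give the same output, so $|\sum_kh_k\zeta_k|\le\epsilon$. By the Hahn--Banach theorem, $h$ is within $\epsilon$ in $\ell^1$ of the span of the coordinates of $(A^k\mathbf{v})_k$. This span is finite-dimensional, so the distance is attained.\qed

\subsection{Proof of Lemma \ref{code}}

Let $k=\lceil L^4/\delta^2\rceil$, $n=\lceil L^2/\delta^2\rceil$, $V=10L$, and $\Omega'=\Omega\times\{1,\dots,k\}$, so that $\log|\Omega'|\le4L$. For $v\in\CC^\Omega$ put $\tilde v(\omega,j)=v(\omega)/\sqrt k$, and let $\Lambda'$ act on the coordinate $(\omega,j)$ as $\Lambda$ acts on $\omega$. Take independent uniform variables $y_i\in(0,1]$, $i\in\Omega'$, and define
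\[
b_u^\circ(i)=\frac{\tilde u(i)}{\sqrt{y_i}}\ \mathbf{1}\{y_i\ge|\tilde u(i)|^2\}.
\]
Since $\Lambda$ preserves the modulus of every coordinate, $b^\circ_{\Lambda u}=\Lambda'b_u^\circ$. We fix the $y_i$ so that two properties hold.

\smallskip\noindent{\it Bounded norms.} The quantity $\|b_u^\circ\|_2^2$ is a sum of independent $[0,1]$-valued variables, with mean
\[
\sum_i|\tilde u(i)|^2\log\frac1{|\tilde u(i)|^2}\le1+\log|\Omega'|\le4L+1 .
\]
By \eqref{chernoff}, with probability at least $1-e^{2-L}>3/4$ we have $\|b^\circ_u\|_2^2\le V$ for all $u\in\U$.

\smallskip\noindent{\it Short averages.} For $u_1,\dots,u_n\in\U$ and signs $\varsigma_j$, put
\[
v'=\frac1n\sum_j\varsigma_ju_j,\qquad w'=\frac1n\sum_j\varsigma_jb^\circ_{u_j}.
\]
We require that, for each of these at most $e^{2Ln}$ choices,
\begin{equation}\label{many}
|w'(i)|\ge\|v'\|_2/\sqrt k\qquad\text{for at least $k/4$ indices }i .
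\end{equation}
This is trivial if $v'=0$. Otherwise let $p_i=k|\tilde v'(i)|^2/\|v'\|_2^2\le1$ and $q_i=\max_j|\tilde u_j(i)|^2$. If $q_i\le y_i\le p_i$, then $w'(i)=\tilde v'(i)/\sqrt{y_i}$ and the inequality in \eqref{many} holds. The expected number of such indices is at least $\sum_i(p_i-q_i)\ge k-n\ge k/2$. By \eqref{chernoff}, the probability that \eqref{many} fails for some choice is at most $e^{2Ln-k/16}<1/4$.

\smallskip\noindent{\it Arbitrary combinations.} Let $\alpha\in\R^\U$ with $\|\alpha\|_1=1$, and put $v=\sum_u\alpha_uu$ and $w=\sum_u\alpha_ub_u^\circ$. Draw $u_1,\dots,u_n$ independently with probabilities $|\alpha_u|$, and take $\varsigma_j={\rm sign}\,\alpha_{u_j}$. Then
\[
\mathbb{E}\big(\|v-v'\|_2^2+\|w-w'\|_2^2/V\big)\le2/n,
\]
and we fix an outcome for which the expression in parentheses is at most $2/n$. Taking the root mean square of $w'$ over the indices in \eqref{many}, we find
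\[
\frac{\|v'\|_2}{\sqrt k}\le\|w\|_\infty+\sqrt{\frac4k}\,\sqrt{\frac{2V}n}.
\]
Hence $\|v\|_2\le\sqrt k\,\|w\|_\infty+3\sqrt{2V/n}$. Set $b_u=b_u^\circ/\sqrt V$ and $R=L^3/\delta$. For large $L$ we have $\sqrt{kV}\le R$ and $3\sqrt{2V/n}\le\delta/2$. By homogeneity,
\[
\Big\|\sum_u\alpha_uu\Big\|_2\le R\,\Big\|\sum_u\alpha_ub_u\Big\|_\infty+\frac\delta2\|\alpha\|_1\qquad\text{for all }\alpha\in\R^\U .
\]

\smallskip\noindent{\it The code.} For $a\in\mathbb{B}_\Omega$, the minimax theorem now gives
\[
\min_{\|c\|_1\le R}\ \max_u|\langle a,u\rangle-\langle c,b_u\rangle|
=\max_{\|\alpha\|_1\le1}\Big(\Big\langle a,\sum_u\alpha_uu\Big\rangle-R\Big\|\sum_u\alpha_ub_u\Big\|_\infty\Big)\le\frac\delta2 .
\]
A minimizer for $a$ has error at most $\delta$ on the ball of radius $\delta/2$ around $a$. Both requirements on $c$ are convex, so a partition of unity combines these local choices into a continuous map.\qed

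\subsection{Proof of Lemma \ref{borsuk}}

The nearest point projection $\Pi$ onto $\mathcal{C}$ is odd and $1$-Lipschitz. Let $\varphi(x)=\|\Pi x\|_2$ and let $\mathbf{g}$ be a standard Gaussian vector in $\R^m$. For large $m$, with probability at least $1/4$ we have both $\mathbf{g}\in\mathcal{C}$ and $\|\mathbf{g}\|_2\ge0.9\sqrt m$. Gaussian concentration for the $1$-Lipschitz function $\varphi$ then gives $\mathbb{E}\varphi(\mathbf{g})\ge0.8\sqrt m$ and
\[
\mathbb{P}\big(\varphi(\mathbf{g})<0.7\sqrt m\big)\le e^{-m/200}.
\]
Let $G$ be an $m\times(N+1)$ standard Gaussian matrix and take a $\frac1{20}$-net of the sphere $S^N$ with at most $41^{N+1}$ points. If $C_0$ is large, then with positive probability $\|G\|\le3\sqrt m$ and $\varphi(G\theta)\ge0.7\sqrt m$ on the net. For such a matrix, $\varphi(G\theta)\ge\sqrt m/2$ on all of $S^N$. Borsuk's theorem, applied to $\theta\mapsto\Phi(\Pi G\theta)$, gives the required point $x=\Pi G\theta$.\qed

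\subsection{Proof of Proposition \ref{rank}}

{\bf (i)} The pairs $(A\mathbf{x},W\mathbf{x})$, with $\mathbf{x}$ in the invariant set, form a compact subset of a space of dimension ${\rm rank}\,A+1$. They evolve by
\[
(\xi_t,y_t)=(A\mathbf{x}_t,W\mathbf{x}_t),\qquad\text{where }\mathbf{x}_t=\sigma(\xi_{t-1}+\mathbf{v}z_t+\boldsymbol{\zeta}).
\]
For every solution of this system, $(\mathbf{x}_t)$ is a solution of the network in the invariant set, with the same output. Hence $N(h,\epsilon)\le{\rm rank}\,A+1$.

\medskip\noindent{\bf (ii)} We follow the proof of \cite[Theorem 4.1]{GO}. Let $(D,F,\rho)$ be an ESP system of least dimension that $\epsilon$-approximates $h$. Let $\Pi$ be the nearest point projection onto $D$ and let $B$ be the closed unit neighborhood of $D$. For $0<\eta<1$, the universal approximation theorem \cite{Cy} gives $E,W,G,\mathbf{v},\boldsymbol{\zeta}$ such that, on $B\times[-1,1]$,
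\[
\|E\sigma(G\xi+\mathbf{v}z+\boldsymbol{\zeta})-F(\Pi\xi,z)\|_2\le\eta,\qquad
|W\sigma(G\xi+\mathbf{v}z+\boldsymbol{\zeta})-\rho(F(\Pi\xi,z))|\le\eta .
\]
Set $A=GE$. The points $\mathbf{x}$ of the cube with $E\mathbf{x}\in B$ form a nonempty compact convex invariant set. Along any solution in it, $\xi_t=\Pi E\mathbf{x}_t$ satisfies
\[
\|\xi_t-F(\xi_{t-1},z_t)\|_2\le\eta,\qquad|W\mathbf{x}_t-\rho(F(\xi_{t-1},z_t))|\le\eta .
\]
Suppose that the error exceeds $\epsilon'$ for a sequence of values $\eta\to0$. Shift an offending time to zero and pass to a coordinatewise convergent subsequence of the pairs $(\xi,z)$. The limit is a solution of $(D,F,\rho)$ and, since $h$ is summable, its error at time zero is at least $\epsilon'>\epsilon$. This is a contradiction.\qed

\end{document}
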